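# Quantum Reservoir Computing and Risk Bounds without Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the bound of Chmielewski, Amini and Mikael on the Rademacher complexity of a general class of quantum reservoirs, and lower its constant from $42.72$ to $4\sqrt\pi<7.1$. Sub-Gaussian estimates, covering numbers and Dudley's integral are replaced by a telescoping sum, each term of which is bounded by evaluating a maximum at two points. The resulting inequality is deterministic, so it also applies to dependent data. It yields the risk bounds for contractive reservoirs directly, with McDiarmid's inequality as the only outside result. For the partial trace reservoir, contractivity has to be assumed, and we show that the risk bound can fail without it.

## 1 Introduction

Among the quantum machine learning models proposed for near-term devices, *quantum reservoir computing (QRC)* is designed for time series (Fujii and Nakajima, 2017; Chen and Nurdin, 2019). An input signal drives a dissipative quantum system, and a classical readout turns the state of that system into a prediction. Dissipation makes the system forget its initial state and its distant inputs.

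A model is useful only if its loss on the training data is close to its expected loss, or *risk*. A *risk bound* controls the gap uniformly over a hypothesis class, often by way of the *Rademacher complexity*, which measures how strongly the class can correlate with random signs. Chmielewski, Amini and Mikael (2025, Section 3.1) consider reservoirs and readouts with parameters in bounded sets $\Theta$ and $\Omega$. In notation recalled below, their main theorem is

$$
\mathcal R_k(\mathcal H_n^{\rm QRC})\le \frac{48\cdot0.89\,\big(\sqrt{\dim\Theta}+\sqrt{\dim\Omega}\big)\max\big(\bar L_hL'_\Theta D_\Theta,\;L_\Omega D_\Omega\big)}{\sqrt k}.\tag{1}
$$

Their proof shows that the Rademacher process is sub-Gaussian, bounds the covering numbers of $\Theta\times\Omega$, invokes Dudley's chaining theorem and estimates the entropy integral. They then obtain risk bounds by inserting (1) into a second substantial result, Theorem 14 of Gonon et al. (2020).

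In this paper, one elementary lemma replaces both stages. We exchange the terms of a sum of Lipschitz functions, one at a time, for linear Gaussian functions, whose maximum is bounded by the Cauchy–Schwarz inequality. Each exchange uses only the fact that a maximum over a set is at least the maximum over two of its points.

Bounds such as (1) are usually proved by chaining; see Jebali et al. (2026, Lemma E.13) for a recent instance. The two closest chaining-free results are the following. Either can be used to derive (1), although we have not seen this done.

- Maurer (2016), extending an argument of Meir and Zhang (2003), proves a vector contraction inequality by term-by-term replacement, and we borrow this scheme. His step selects one maximiser for each value of a random sign, exchanges the two to remove an absolute value, and uses the symmetry of the comparison variables. Ours needs no symmetry and no randomness in the summands, which is why it also covers dependent data.
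- In online learning, our lemma is a regret bound for "follow the perturbed leader" with non-convex losses, a problem studied by Suggala and Netrapalli (2020). Hazan (Algorithm 40 and its analysis) proves a bound of the same form with a Gaussian perturbation of fixed variance. Our perturbation is instead the random playout of Rakhlin et al. (2012), which makes the sum telescope exactly.

Our contribution is thus the two-point proof and its use for both results, and we do not claim the form of the lemma as new. Passing from regret to risk is a classical idea (Cesa-Bianchi et al., 2004). For dependent data we split time into residue classes as Abélès et al. (2025) do, following the blocking method of Yu (1994). The resampling of old innovations and the use of bounded differences follow Gonon et al. (2020).

Section 2 fixes the notation, and Section 3 contains the entire proof of (1). Section 4 gives the constants for specific readouts and reservoirs, and Section 5 states the risk bounds.

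## 2 Framework

### 2.1 General definitions

**Density Matrices.** Let $\bar{\mathcal B}^+$ be the compact set of density matrices, or *states*, on $n$ qubits. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Schatten-2 norm of a matrix. Any two states satisfy $\|\rho-\rho'\|^2\le\operatorname{tr}\rho^2+\operatorname{tr}\rho'^2\le2$.

**Input and Output Processes.** Let $\xi_t=(\xi_t^v,\xi_t^y)$, $t\in\mathbb Z$, be i.i.d. random vectors, called *innovations*. The inputs and targets are

$$
V_t=G^v(\dots,\xi^v_{t-1},\xi^v_t)\in D_v,\qquad Y_t=G^y(\dots,\xi^y_{t-1},\xi^y_t)\in\mathbb R,
$$

where $G^v,G^y$ are measurable and $D_v\subset\mathbb R^{p_v}$ is compact. We write $\mathbf V_t=(\dots,V_{t-1},V_t)$.

**Quantum Reservoir System.** A reservoir map $T:D_v\times\bar{\mathcal B}^+\to\bar{\mathcal B}^+$ and a readout $h:\bar{\mathcal B}^+\to\mathbb R$ produce states $\rho_t=T(v_t,\rho_{t-1})$ and predictions $h(\rho_t)$. Given $\mathbf v=(\dots,v_{-1},v_0)$, a *run of length $N$* starts from an arbitrary state $\rho_{-N}$ and ends at $\rho_0$.

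### 2.2 Empirical Risk and Rademacher Complexity

The loss is $\ell(\hat y,y)=\phi(\hat y-y)$, where $\phi$ is $L_\ell$-Lipschitz. If $H$ is the functional computed by $(T,h)$, its risk and empirical risk are

$$
R(H)=\mathbb E\,\ell(H(\mathbf V_0),Y_0),\qquad \hat R_m(H)=\frac1m\sum_{t=1}^m\ell(h(\hat\rho_t),Y_t),
$$

where $\hat\rho_t=T(V_t,\hat\rho_{t-1})$. The state $\hat\rho_0$ is arbitrary and may depend on $T$. Padding the sample with zeros, as Chmielewski et al. do, corresponds to one choice of $\hat\rho_0$.

Let $\tilde{\mathbf V}^{(1)},\dots,\tilde{\mathbf V}^{(k)}$ be copies of $\mathbf V_0$ and $\varepsilon_1,\dots,\varepsilon_k$ uniform signs, all independent. The Rademacher complexity of a class $\mathcal H$ is

$$
\mathcal R_k(\mathcal H)=\frac1k\,\mathbb E\sup_{H\in\mathcal H}\Big|\sum_{j=1}^k\varepsilon_jH(\tilde{\mathbf V}^{(j)})\Big|.
$$

## 3 A general class of quantum reservoirs and a short proof of the bound on its Rademacher complexity

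### 3.1 The Class

We consider reservoir maps $T^\theta$, $\theta\in\Theta$, and readouts $h_\omega$, $\omega\in\Omega$, subject to three conditions.

- $(A^\Theta)$ The sets $\Theta\subset\mathbb R^{\dim\Theta}$ and $\Omega\subset\mathbb R^{\dim\Omega}$ have finite diameters $D_\Theta$ and $D_\Omega$.
- $(A^T)$ For some $0\le r<1$ and all values of the arguments,
$$\|T^\theta(v,\rho)-T^{\theta'}(v',\rho')\|\le L_\Theta\|\theta-\theta'\|+L_R\|v-v'\|+r\|\rho-\rho'\|.$$
- $(A^h)$ One of the readouts is the zero function, and
$$|h_\omega(\rho)-h_{\omega'}(\rho')|\le\bar L_h\|\rho-\rho'\|+L_\Omega\|\omega-\omega'\|.$$

These follow from the hypotheses of Chmielewski et al. by the triangle inequality, with the same constants. We do not need their conditions on separability and on $h_\omega(0)$.

**Lemma 1.** *As $N\to\infty$, the final state of a run of $T^\theta$ of length $N$ converges to a state $H^\theta(\mathbf v)$ that does not depend on the starting states, and the error is at most $2r^N$. For every integer $\tau\ge0$,*

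$$
\|H^\theta(\mathbf v)-H^{\theta'}(\mathbf v')\|\le2r^\tau+\sum_{i=0}^{\tau-1}r^i\big(L_\Theta\|\theta-\theta'\|+L_R\|v_{-i}-v'_{-i}\|\big).\tag{2}
$$

*Proof.* Applying $(A^T)$ $\tau$ times shows that the final states of any two runs of length at least $\tau$ differ by at most the right side of (2). For $\theta=\theta'$ and $\mathbf v=\mathbf v'$, this gives the first assertion by Cauchy's criterion. Passing to the limit gives (2). ∎

For $p=(\theta,\omega)$, put $H_p=h_\omega\circ H^\theta$, and let $\mathcal H_n^{\rm QRC}=\{H_p:p\in\Theta\times\Omega\}$. Define

$$
L'_\Theta=\frac{L_\Theta}{1-r},\qquad a=\bar L_hL'_\Theta,\qquad b=L_\Omega,\qquad W=aD_\Theta\sqrt{\dim\Theta}+bD_\Omega\sqrt{\dim\Omega}.
$$

Letting $\tau\to\infty$ in (2), we obtain, for $q=(\theta',\omega')$,

$$
|H_p(\mathbf v)-H_q(\mathbf v)|\le d(p,q):=a\|\theta-\theta'\|+b\|\omega-\omega'\|.\tag{3}
$$

The class contains zero, so (3) also shows that it is uniformly bounded.

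### 3.2 The Bound

We write $\mu(f)$ for the mean of a function $f$ under a probability measure $\mu$.

**Lemma 2.** *Let $P\subset\Theta\times\Omega$ be finite and non-empty, and let $k\ge1$. For $j=1,\dots,k$, one can choose a probability measure $\mu_j$ on $P$, as a measurable function of $f_1,\dots,f_{j-1}$ alone, so that*

$$
\max_P\sum_{j=1}^kf_j\le\sum_{j=1}^k\mu_j(f_j)+2W\sqrt{\pi k}
$$

*for all $f_1,\dots,f_k:P\to\mathbb R$ with $|f_j(p)-f_j(q)|\le d(p,q)$.*

*Proof.* Fix $(\theta_0,\omega_0)\in P$. With independent standard Gaussian vectors $g$ and $g'$, set

$$
\Gamma(\theta,\omega)=2\sqrt\pi\,\big(a\langle g,\theta-\theta_0\rangle+b\langle g',\omega-\omega_0\rangle\big).
$$

By the Cauchy–Schwarz inequality, $\mathbb E\max_P\Gamma\le2\sqrt\pi\,W$. A centred Gaussian variable of variance $s^2$ has mean absolute value $s\sqrt{2/\pi}$, so

$$
\mathbb E\max\{\Gamma(p),\Gamma(q)\}=\tfrac12\mathbb E|\Gamma(p)-\Gamma(q)|=\sqrt{2a^2\|\theta-\theta'\|^2+2b^2\|\omega-\omega'\|^2}\ge d(p,q).\tag{4}
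$$

Let $\Gamma_1,\dots,\Gamma_k$ be independent copies of $\Gamma$, and put

$$
F_j=\sum_{i<j}f_i+\sum_{i>j}\Gamma_i .
$$

Let $q_j$ be the first maximiser of $F_j$ in a fixed ordering of $P$, and let $\mu_j$ be its law. For any $p\in P$ we have $F_j(q_j)\ge F_j(p)$. Evaluating at the two points $p$ and $q_j$ therefore gives

$$
\max_P(F_j+\Gamma_j)\ge F_j(p)+\max\{\Gamma_j(p),\Gamma_j(q_j)\}.
$$

Average over $\Gamma_j$, which is independent of $F_j$ and $q_j$. By (4), the right side becomes at least $F_j(p)+f_j(p)-f_j(q_j)$. Now maximise over $p$ and average over the other Gaussian variables:

$$
\mathbb E\max_P(F_j+f_j)-\mathbb E\max_P(F_j+\Gamma_j)\le\mu_j(f_j).
$$

Since $F_j+f_j=F_{j+1}+\Gamma_{j+1}$ for $j<k$, the left sides add up to $\max_P\sum_jf_j-\mathbb E\max_P\sum_j\Gamma_j$. The lemma follows because $\sum_j\Gamma_j$ has the law of $\sqrt k\,\Gamma$. ∎

**Theorem 3.** *Under $(A^\Theta)$, $(A^T)$ and $(A^h)$, for every $k\ge1$,*

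$$
\mathcal R_k(\mathcal H_n^{\rm QRC})\le\frac{4\sqrt\pi\,\big(\bar L_hL'_\Theta D_\Theta\sqrt{\dim\Theta}+L_\Omega D_\Omega\sqrt{\dim\Omega}\big)}{\sqrt k}.
$$

*In particular, (1) holds, even after dividing its right side by six.*

*Proof.* Let $f_j(p)=\varepsilon_jH_p(\tilde{\mathbf V}^{(j)})$ and $Z=\sum_jf_j$. By (3), Lemma 2 applies on every finite $P$. The sign $\varepsilon_j$ is independent of $(\mu_j,\tilde{\mathbf V}^{(j)})$, so $\mathbb E\mu_j(f_j)=0$ and $\mathbb E\max_PZ\le2W\sqrt{\pi k}$.

Let $P$ increase to a countable dense subset of $\Theta\times\Omega$. Continuity of $Z$ and monotone convergence give $\mathbb E\sup Z\le2W\sqrt{\pi k}$, and the same holds for $-Z$. The class contains zero, so $\sup|Z|\le\sup Z+\sup(-Z)$. Take expectations and divide by $k$. ∎

## 4 Specific Readout Functions and Subclasses of Quantum Reservoirs

We recall the models for which Chmielewski et al. state risk bounds.

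**Polynomial Readout.** With $x_i=\operatorname{tr}[\sigma_Z^{(i)}\rho]$, let

$$
h_\omega(\rho)=C+\sum_{1\le|\nu|\le R_{\max}}w_\nu\,x_1^{\nu_1}\cdots x_n^{\nu_n},\qquad |C|\le C_{\max},\quad w_\nu\in[0,1].
$$

Here $\omega=(C,(w_\nu))$, and the sum has $\mathcal N=\binom{n+R_{\max}}{R_{\max}}-1$ terms.

**Random Reinitialisation Reservoir (RRR).** Let $T_0,T_1$ be quantum channels with contraction constants $r_0\ge r_1$ such that $r_0+r_1<1$. For $D_v\subset[0,\frac12]$ and $\theta=(\alpha,\sigma)\in[\alpha_{\min},\alpha_{\max}]\times\bar{\mathcal B}^+$, with $[\alpha_{\min},\alpha_{\max}]\subset(0,1)$, let

$$
T^\theta(v,\rho)=(1-\alpha)\big(vT_0(\rho)+(1-v)T_1(\rho)\big)+\alpha\sigma.
$$

**Partial Trace Reservoir (PTR).** Add an ancillary qubit with index $0$. For $D_v\subset[0,1]$ and $\theta=(J,\gamma)$ in a bounded set, let

$$
T^\theta(v,\rho)=\operatorname{tr}_0\big[e^{-iK_\theta}\big(\rho\otimes\operatorname{diag}(v,1-v)\big)e^{iK_\theta}\big],
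$$

$$
K_\theta=\sum_{0\le i<j\le n}J^{i,j}\big(\sigma_X^{(i)}\sigma_X^{(j)}+\sigma_Y^{(i)}\sigma_Y^{(j)}\big)+\gamma\sum_{i=0}^n\sigma_Z^{(i)}.
$$

**Lemma 4.**

1. *The polynomial readouts satisfy $(A^h)$ with $\bar L_h=2^{n/2}R_{\max}\mathcal N$ and $L_\Omega=\sqrt{\mathcal N+1}$. Moreover, $\dim\Omega=\mathcal N+1$ and $D_\Omega^2=\mathcal N+4C_{\max}^2$.*
2. *The RRR maps satisfy $(A^T)$ with $r=(1-\alpha_{\min})(r_0+r_1)/2$, $L_R=2(1-\alpha_{\min})$ and $L_\Theta=2$. Moreover, $\dim\Theta=4^n$ and $D_\Theta^2\le(\alpha_{\max}-\alpha_{\min})^2+2$.*
3. *If all the PTR maps under consideration are $r$-contractions in $\rho$ for some $r<1$, they satisfy $(A^T)$ with $L_R=\sqrt2$ and $L_\Theta=4(n+1)$. Here $\dim\Theta=\binom{n+1}2+1$.*

See Appendix A for the proof.

## 5 Generalisation Bounds

We now add the assumption on the data used by Chmielewski et al.

- $(A^{IO})$ For $I=v,y$, we have $\|\xi_t^I\|\le M_\xi$. There are weights $w^I_j\in(0,1]$, $j\ge0$, with $D_{w^I}:=\sup_jw^I_{j+1}/w^I_j<1$, such that for bounded sequences $\mathbf u,\mathbf u'$,
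$$\|G^I(\mathbf u)-G^I(\mathbf u')\|\le L_I\sum_{j\ge0}w_j^I\|u_{-j}-u'_{-j}\|.$$

Put $C_I=2L_I\,\mathbb E\|\xi_0^I\|/(1-D_{w^I})$ and

$$
B=2M_\xi L_\ell\Big(\frac{\bar L_hL_RL_v\|w^v\|_1}{1-r}+L_y\|w^y\|_1\Big).
$$

**Theorem 5.** *Assume $(A^\Theta)$, $(A^T)$, $(A^h)$ and $(A^{IO})$. Let $\max(r,D_{w^v},D_{w^y})\le\zeta<1$, $m\ge1$ and $\delta\in(0,1)$, and set $\lambda=\log m/\log\zeta^{-1}$. On an event of probability at least $1-\delta$, every $H\in\mathcal H_n^{\rm QRC}$ satisfies*

$$
\begin{aligned}
|R(H)-\hat R_m(H)|\le{}&\frac{2L_\ell\bar L_h\,r(1-r^m)}{(1-r)m}+\frac{L_\ell\big(2\bar L_h+C_y+\lambda\bar L_hL_RC_v\big)}{\zeta m}\\
&+4L_\ell W\sqrt{\frac{\pi\lambda}m}+B\sqrt{\frac{\log(2/\delta)}{2m}}.
\end{aligned}
$$

*In particular, with polynomial readouts and the constants of Lemma 4, this holds for the RRR class and for every uniformly contractive PTR class.*

See Appendix B for the proof.

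The two theorems in Section 6 of Chmielewski et al. are specialisations, in $\mathcal O$-notation, of the general bound in their Appendix J, with the Rademacher constant taken from (1). Theorem 5 is at least as strong as that bound, term by term. The coefficient of $\sqrt{\log m/m}$ is at least twelve times smaller, and the restriction $\log m<m\log\zeta^{-1}$ disappears. We compare with the general bound because the printed specialisations contain slips, such as $1/r$ where $L'_\Theta$ requires $1/(1-r)$.

**Remark 6.** Chmielewski et al. assert that the PTR maps contract for all $(J,\gamma)$. This fails at $J=0$, where the map is a unitary conjugation; their Appendix H omits a square root in $\|\operatorname{diag}(v,1-v)\|$. We therefore do not prove their PTR risk bound unconditionally. Appendix C shows that it is false in that form. Inequality (1) and the RRR class are unaffected.

## 6 Discussion

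Lemma 2 bounds the maximum of a sum of Lipschitz functions by the values of its terms at points chosen before each term is seen. For the Rademacher complexity these values have mean zero. For a time series their mean is exponentially small, provided that the points are chosen far enough in advance. The first application needs no covering numbers or concentration inequality, and the second needs no symmetrisation or contraction principle.

Like (1), our bounds are linear in the Lipschitz constants, so they remain exponential in $n$ for the models of Section 4. Senge (2026, Section 10.30.52) reports Rademacher bounds for bounded readouts in which these constants enter only logarithmically. We have not addressed that refinement.

## Appendix A. Proof of Lemma 4

The dimensions and diameters are read off from the definitions, since the states lie in an affine space of dimension $4^n-1$.

**Polynomial readout.** Each $x_i$ lies in $[-1,1]$ and is Lipschitz in $\rho$ with constant $\|\sigma_Z^{(i)}\|=2^{n/2}$. Each of the $\mathcal N$ monomials is therefore bounded by one and $2^{n/2}R_{\max}$-Lipschitz. Summation gives $\bar L_h$, and the Cauchy–Schwarz inequality gives $L_\Omega$.

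**RRR.** For $v\le\frac12$ we have $vr_0+(1-v)r_1\le(r_0+r_1)/2$, which gives $r$. The derivative in $v$ is $(1-\alpha)(T_0(\rho)-T_1(\rho))$, which gives $L_R$. In terms of the state $S=vT_0(\rho)+(1-v)T_1(\rho)$,

$$
T^\theta(v,\rho)-T^{\theta'}(v,\rho)=(\alpha-\alpha')(\sigma-S)+\alpha'(\sigma-\sigma').
$$

This has norm at most $\sqrt2|\alpha-\alpha'|+\|\sigma-\sigma'\|\le2\|\theta-\theta'\|$.

**PTR.** The map is affine in $v$, and its values at $v=0,1$ are states, so $L_R=\sqrt2$. The trace norm dominates the Schatten-2 norm and does not increase under the partial trace. Together with Duhamel's formula, this gives

$$
\|T^\theta(v,\rho)-T^{\theta'}(v,\rho)\|\le2\|e^{-iK_\theta}-e^{-iK_{\theta'}}\|_{\rm op}\le2\|K_\theta-K_{\theta'}\|_{\rm op}.
$$

Finally, $\|K_\theta-K_{\theta'}\|_{\rm op}\le2\|J-J'\|_1+(n+1)|\gamma-\gamma'|\le2(n+1)\|\theta-\theta'\|$. ∎

## Appendix B. Proof of Theorem 5

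Set

$$
f_t(p)=\ell(H_p(\mathbf V_t),Y_t)-R(H_p),\qquad\Phi=\sup_p\frac1m\sum_{t=1}^mf_t(p).
$$

Each $f_t(p)$ is bounded and centred. By (3), $|f_t(p)-f_t(q)|\le2L_\ell\,d(p,q)$. Let primes denote quantities computed from a second sequence of innovations. By (2), for every $\tau\ge0$,

$$
\sup_p|f_t-f_t'|\le L_\ell\Big(2\bar L_hr^\tau+\bar L_hL_R\sum_{i=0}^{\tau-1}r^i\|V_{t-i}-V'_{t-i}\|+|Y_t-Y'_t|\Big).\tag{5}
$$

**The initial state.** Lemma 1 gives $\|\hat\rho_t-H^\theta(\mathbf V_t)\|\le2r^t$. Hence $\hat R_m(H_p)-R(H_p)$ differs from $\frac1m\sum_tf_t(p)$ by at most $\frac2mL_\ell\bar L_h\sum_{t=1}^mr^t$. This is the first term in the theorem.

**The expectation of $\Phi$.** Take $\tau=\lfloor\lambda\rfloor$. For each $t$, define $f'_t$ by replacing the innovations $(\xi_s)_{s\le t-\tau}$ with independent copies. Then $f'_t$ is centred and independent of $(\xi_s)_{s\le t-\tau}$. Since $w_j^I\le D_{w^I}^{\,j}$, assumption $(A^{IO})$ gives

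$$
\mathbb E\|V_{t-i}-V'_{t-i}\|\le C_v\zeta^{\tau-i}\quad(0\le i<\tau),\qquad\mathbb E|Y_t-Y'_t|\le C_y\zeta^\tau .
$$

It follows from (5) that

$$
\mathbb E\sup_p|f_t-f'_t|\le\eta:=L_\ell\,\zeta^\tau\big(2\bar L_h+C_y+\tau\bar L_hL_RC_v\big).
$$

Fix a finite $P$ and suppose that $\tau\ge1$. Split $\{1,\dots,m\}$ into its residue classes modulo $\tau$, of sizes $k_1,\dots,k_\tau$. Apply Lemma 2 to the functions $f_t/(2L_\ell)$ in each non-empty class, in increasing order of $t$. Since $\sum_i\sqrt{k_i}\le\sqrt{\tau m}$, adding the results gives

$$
\max_P\sum_{t=1}^mf_t\le\sum_{t=1}^m\mu_t(f_t)+4L_\ell W\sqrt{\pi\tau m}.\tag{6}
$$

Here $\mu_t$ depends only on $f_{t-\tau},f_{t-2\tau},\dots$, so it is independent of $f'_t$.

If $\tau=0$, then (6) holds with every $\mu_t$ equal to the point mass at the first maximiser of $\sum_tf_t$. Again $\mu_t$ is independent of $f'_t$, which now depends only on the copies.

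In both cases $\mathbb E\mu_t(f_t)=\mathbb E\mu_t(f_t-f'_t)\le\eta$. Letting $P$ increase to a countable dense set, we obtain

$$
\mathbb E\Phi\le\eta+4L_\ell W\sqrt{\pi\tau/m}.
$$

As $\tau\le\lambda$ and $\zeta^\tau\le1/(\zeta m)$, this is at most the sum of the second and third terms in the theorem.

**The deviation of $\Phi$.** We use the inequality of McDiarmid (1989): if a function $\Psi$ of finitely many independent variables changes by at most $c_s$ when only the $s$-th variable changes, then

$$
\mathbb P(\Psi>\mathbb E\Psi+u)\le\exp\Big(-2u^2\Big/\sum_sc_s^2\Big)\qquad(u>0).
$$

Letting $\tau\to\infty$ in (5) and using $(A^{IO})$, we find

$$
\sup_p|f_t-f'_t|\le\sum_{j\ge0}\beta_j\mathbf 1\{\xi_{t-j}\ne\xi'_{t-j}\},\qquad
\beta_j=2M_\xi L_\ell\Big(\bar L_hL_RL_v\sum_{i=0}^jr^iw^v_{j-i}+L_yw^y_j\Big),
$$

and $\sum_j\beta_j=B$. Consequently,

$$
|\Phi-\Phi'|\le\sum_{s\le m}c_s\mathbf 1\{\xi_s\ne\xi'_s\},\qquad c_s=\frac1m\sum_{t=\max(s,1)}^m\beta_{t-s}.
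$$

We have $c_s\le B/m$ and $\sum_sc_s=B$, so $\sum_sc_s^2\le B^2/m$.

Treat $(\xi_s)_{s<-N}$ as a single variable, with constant $\sum_{s<-N}c_s$. This constant tends to zero as $N\to\infty$, so McDiarmid's inequality yields

$$
\mathbb P(\Phi>\mathbb E\Phi+u)\le e^{-2mu^2/B^2}.
$$

The right side equals $\delta/2$ when $u$ is the last term in the theorem. The same arguments apply to $-f_t$, and a union bound completes the proof. ∎

## Appendix C. The example of Remark 6

Suppose that the PTR couplings range over $[0,1]$ and that $\gamma=0$ is allowed. Take $V_t\equiv\frac12$, $Y_t\equiv0$, the absolute loss, and the readout $z=\operatorname{tr}[\sigma_Z^{(1)}\rho]$. Let $J^{0,1}=J\in(0,\pi/4)$, and set all other reservoir parameters to zero.

On qubits $0$ and $1$, the unitary fixes $|00\rangle$ and $|11\rangle$, and exchanges $|01\rangle$ and $|10\rangle$ with probability $\sin^2 2J$. The ancilla is diagonal, so the incoming state has no coherence between the last two vectors. With $c=\cos^22J$, it follows that

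$$
z_t=c\,z_{t-1}+(1-c)(2v_t-1).
$$

The stationary output is $0$, so $R(H)=0$. Padding with zeros gives $z_0=-1$, so $\hat R_m(H)=\frac1m\sum_{t=1}^mc^t$, which tends to $1$ as $J\to0$. Thus $\sup_H|R(H)-\hat R_m(H)|\ge1$ for every $m$, and no bound that tends to zero can hold for this class.
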